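# Universal Catalysts for the Tightness of Shannon's Outer Bound for Two-Way Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—One fixed two-way channel (TWC), on which adaptation is useless, can make Shannon's outer bound achievable for every other TWC. For instance, let $S$ be the binary additive-noise TWC in which both receivers see the same noise bit, of bias in $(0,1/2)$. For every discrete memoryless TWC $W$, the capacity region of $W$ in parallel with $k$ copies of $S$ is exactly Shannon's outer bound, once $k$ exceeds a threshold depending only on $S$ and the input alphabet sizes of $W$. More generally, among channels whose outer bound on a given weighted sum rate is attained by independent inputs of full support, two single-letter conditions are shown to yield such a universal catalyst for that rate. They characterize the catalysts within two classes: channels with shared noise, including all deterministic and common-output channels, and strictly positive channels whose marginal matrices have distinct rows and linearly independent columns.

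## I. Introduction

Shannon's inner and outer bounds for the discrete memoryless two-way channel (TWC) differ in one respect: the outer bound allows dependent inputs [1]. The messages are independent, so useful dependence has to be created through the channel, and it is not known how much can be created. Adaptive codes can exceed the inner bound [7]–[9], and the outer bound can be loose [6], [10]. For the binary multiplying channel, the equal-rate capacity lies between $0.6311$ and $0.6391$ [11], whereas Shannon's outer bound is $0.6942$.

Most exact results concern channels for which the two bounds coincide. Conditions for this were given by Shannon [1] and by Chaaban, Varshney, and Alouini [4], and were generalized by Weng, Song, Alajaji, and Linder [2], [3]. Hekstra and Willems [6] found further common-output channels whose capacity region is the inner bound. All these channels gain nothing from adaptation when used alone. However, they may create dependence that another channel could use. In Dueck's example [7], a component with suitably correlated noises supplies dependent inputs to a binary multiplying channel.

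In this paper, we show that no such tailoring is needed and that the whole gap to the outer bound can be closed. There are fixed channels $S$ for which
$$\mathcal C(W\otimes S^k)=\mathcal C_O(W)+k\,\mathcal C(S)$$
for **every** TWC $W$ and all sufficiently large $k$. Here $\mathcal C$ is the capacity region, $\mathcal C_O$ is Shannon's outer bound, and $\otimes$ denotes parallel use. The equality is exact for finite $k$, and the copies of $S$ lose none of their own rate, so we call $S$ a universal catalyst. We give two sufficient conditions and prove matching converses for two classes of channels. The results divide the channels of [2] into catalysts and non-catalysts. The code uses secure two-party computation, although the problem has no secrecy requirement.

Section II fixes the notation and recalls prior results. Section III contains the coding theorem and Section IV the converses. Section V gives comparisons and examples, and Section VI concludes.

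## II. Preliminaries

All alphabets are finite, $\log$ has base 2, and $h$ is the binary entropy function. Two laws are *within* $\delta$ if their total variation distance is at most $\delta$.

A TWC is a transition law $V(y_1,y_2|x_1,x_2)$. The users have independent uniform messages $M_1,M_2$, and each input of user $j$ is a function of $M_j$ and that user's past outputs. The capacity region $\mathcal C(V)$ is the closure of the set of rate pairs achievable with vanishing average error probability. For an input law $P$, put
$$r(P,V)=\big(I(X_1;Y_2|X_2),\ I(X_2;Y_1|X_1)\big).$$
Let $\mathcal C_O(V)$ be the convex hull of the rectangles with corners $0$ and $r(P,V)$. Define $\mathcal C_I(V)$ in the same way with product laws $P$ only. Then $\mathcal C_I\subseteq\mathcal C\subseteq\mathcal C_O$ [1]. The three regions agree on the axes, since $I(X_1;Y_2|X_2)$ is maximized with $X_2$ constant. For $\lambda\in(0,\infty)^2$, let $C^\lambda$, $C_I^\lambda$, and $C_O^\lambda$ be the maxima of $\lambda_1R_1+\lambda_2R_2$ over these regions.

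One use of $V\otimes V'$ consists of simultaneous uses of $V$ and $V'$ with independent noises, and $V^k$ is the $k$-fold product. Subadditivity of entropy gives
$$\mathcal C_O(V\otimes V')=\mathcal C_O(V)+\mathcal C_O(V'),\qquad \mathcal C_I(V\otimes V')=\mathcal C_I(V)+\mathcal C_I(V'). \tag{1}$$

**Definition 1.** A TWC $S$ is *$\lambda$-tight* if $C_O^\lambda(S)$ is attained by a product input law of full support. It is a *universal catalyst for $\lambda$* if for every TWC $W$ there is a $k$ with $C^\lambda(W\otimes S^k)=C_O^\lambda(W\otimes S^k)$.

**Definition 2.** A TWC $S$ has *shared noise* if each output is a function of the other output and the two inputs. It is *simple* if
$$S(y_1,y_2|x_1,x_2)=a(x_1,y_1)\,b(x_2,y_2)\,\mathbf 1\{t_1(x_1,y_1)=t_2(x_2,y_2)\}$$
for some nonnegative functions $a,b$ and some functions $t_1,t_2$.

Deterministic channels and common-output channels have shared noise. The notion of a simple channel comes from secure computation [16], [17].

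For fixed $x_1$, the *marginal matrix* $[S(y_1|x_1,x_2)]$ has rows indexed by $x_2$ and columns indexed by $y_1$. The marginal matrix for fixed $x_2$ is defined symmetrically. The *likelihood vector* $\Lambda$ of user 1 is column $Y_1$ of the matrix for $X_1$, normalized to have sum one. We say that $S$ satisfies the *permutation condition* if the matrices for different $x_1$ are column permutations of each other, and so are those for different $x_2$.

**Proposition 1** ([2, Thms. 1 and 4]). *The permutation condition implies $\mathcal C_I=\mathcal C_O$. So does the following pair of conditions: one law $P_1^*$ maximizes $I(X_1;Y_2|X_2=x_2)$ for all $x_2$, and for each fixed law of $X_2$, the mutual information from $X_2$ to $Y_1$ is the same for all $x_1$. In that case the inputs $P_1^*P_2$ attain $\mathcal C_O$.*

We also need three results from other areas. A *random oblivious transfer* (OT) gives $(x,\,ax\oplus b)$ to user 1 and $(a,b)$ to user 2, where $x,a,b$ are independent fair bits.

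**Proposition 2** (Secure circuit evaluation [12], [13]). *With private fair bits, noiseless communication, and two independent random OTs per AND gate, two users can evaluate any circuit of AND and XOR gates on public bits and hidden fair bits. Any wire may be opened to one or both users, and later wiring may depend on bits opened to both. Given all wire values, the law of a user's view depends only on the public bits and the bits opened to that user.*

**Proposition 3** (Wiretap coding [14]). *Suppose that a channel from $X$ to $(Y,Z)$ has $I(U;Y)>I(U;Z)$ for some $U-X-(Y,Z)$. Then there are randomized codes of positive rate and length $n$ whose uniform message is decodable from $Y^n$ with vanishing error and has mutual information $o(n)$ with $Z^n$.*

**Proposition 4** (Curves with many points [15]). *For infinitely many $g$, there is a curve of genus $g$ over $\mathbb F=\mathbb F_{256}$ with more than $12g$ rational points.*

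## III. Conditions for the Tightness of Shannon's Outer Bound

**Theorem 1.** *Let $S$ satisfy at least one of the following conditions, possibly with the users exchanged:*

- *(C1) $S$ has shared noise and is not simple.*
- *(C2) There are a letter $x_2^*$ and a law $P_{U,X_1}$ such that $I(U;\Lambda)>I(U;Y_2)$ when $X_2=x_2^*$ and $U-X_1-(Y_1,Y_2)$.*

*Let $P$ be a product input law of full support for $S$. There is a constant $\kappa=\kappa(S,P)$ such that, for every TWC $W$ with $q$ input pairs and every $k\ge\kappa q$,*
$$\mathcal C(W\otimes S^k)\supseteq \mathcal C_O(W)+k\,r(P,S). \tag{2}$$
*In particular, if $S$ is $\lambda$-tight, it is a universal catalyst for $\lambda$. If $\mathcal C_O(S)$ is the rectangle with corner $r(P,S)$, then for $k\ge\kappa q$,*
$$\mathcal C(W\otimes S^k)=\mathcal C_O(W\otimes S^k)=\mathcal C_O(W)+k\,\mathcal C(S). \tag{3}$$

The last two claims follow from (1) and (2). To prove (2), we let the users send independent data over $S$ and then, by discussion, turn what they hold into dependent inputs for $W$. Two requirements govern the construction. First, the discussion must contain almost no private channel noise, so that its cost is recovered as message information. Second, a user must learn almost nothing about the other's input to $W$ beyond what its own input reveals, so that $W$ carries new information.

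### A. The Cost of Discussion

The first two lemmas are a general form of Schalkwijk's bootstrapping [8]; see [11, Prop. 1] for the binary multiplying channel.

**Lemma 1.** *Let $R\in\mathcal C_O(V)$ and fix $n,t,c_1,c_2$. Suppose that for every $\ell$ there is a scheme with $\ell n$ uses of $V$, common randomness, and $t$ noiseless one-way transmissions of prescribed lengths. Suppose that, up to rounding, user $j$ sends $\ell c_j$ noiseless bits and conveys $\ell(nR_j+c_j)$ message bits, with vanishing error as $\ell\to\infty$. Then $R\in\mathcal C(V)$.*

*Proof.* Since $\mathcal C$ and $\mathcal C_O$ agree on the axes, we may assume $R_1,R_2>0$, and time sharing gives $R/2\in\mathcal C(V)$. Choose $\tau$ with $\tau R_j/2>c_j$ for both $j$.

Suppose that $\theta R\in\mathcal C(V)$ with $1/2\le\theta\le1$. Replace each noiseless transmission by a code for $V$ of length $\ell\tau$ and rates arbitrarily close to $\theta R$. Fill its spare message bits, in both directions, with new data. Adding common random pads makes the messages of these codes uniform and independent, so the total error vanishes. The common randomness can then be fixed.

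The noiseless bits cancel in the rate count, so $\theta'R\in\mathcal C(V)$ for $\theta'=(n+t\tau\theta)/(n+t\tau)$. The iterates of this map tend to 1, and $\mathcal C(V)$ is closed. ∎

A *protocol* over $V$ starts from independent finite-valued private variables $A_1,A_2$. It consists of a fixed finite sequence of channel uses and noiseless *announcements*. The *view* $Z_{j,t}$ consists of $A_j$ and everything user $j$ has received before step $t$. It determines that user's input or announcement $U_t$ at step $t$. We write $Z_j$ for the final view. Define
$$J_1=\sum_{t:\ \text{channel use}}I(A_1;Y_{2,t}|Z_{2,t})-\sum_{t:\ \text{user 1 announces}}H(U_t|A_1,Z_{2,t}), \tag{4}$$
and define $J_2$ symmetrically.

**Lemma 2.** *For a protocol with $n$ uses of $V$, we have $(J_1^+,J_2^+)/n\in\mathcal C(V)$, where $J^+=\max\{J,0\}$.*

*Proof.* Each term of the first sum is at most $I(X_{1,t};Y_{2,t}|X_{2,t})$. Hence the pair lies in $\mathcal C_O(V)$, and we may assume $J_1,J_2>0$.

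Run $\ell$ copies in parallel, taking $A_j^\ell$ to be the codeword of $M_j$ in an i.i.d. random codebook. If all announcements are delivered correctly, the copies are i.i.d. Slepian–Wolf coding therefore delivers the announcements of user 1 with any total rate above $c_1=\sum_tH(U_t|Z_{2,t})$. Unsent codewords are independent of the run, so joint typicality decoding recovers $M_1$ at any rate below $I(A_1;Z_2)$. By the chain rule, $I(A_1;Z_2)=J_1+c_1$. The same holds in the other direction. Now apply Lemma 1. ∎

If the channel has shared noise, then $(A_1,Z_{2,t})$ determines $Z_{1,t}$, by induction on $t$. The second sum in (4) then vanishes. For any channel, an announcement determined by $(A_1,A_2)$ contributes nothing to that sum.

### B. An Approximate Oblivious Transfer

A protocol over $S$ is *admissible* if its channel inputs are parts of $A_1$ and $A_2$, are i.i.d. with law $P$, and are all sent before the first announcement.

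An *$\eta$-transfer* is an admissible protocol in which each user announces whether it accepts, and both accept with positive probability. User 1 obtains $B,\hat K\in\mathbb F$, and user 2 obtains keys $K_z\in\mathbb F$ for $z\in\mathbb F$. Given that both accept, we require:

- (a) $\Pr\{\hat K\ne K_B\}\le\eta$.
- (b) $(B,Z_2)$ is within $\eta$ of the pair in which $B$ is replaced by an independent uniform variable.
- (c) In the same sense, $(K_{B+z})_{z\ne0}$ is within $\eta$ of being uniform and independent of $(Z_1,K_B)$.

**Lemma 3.** *Under (C1) or (C2), an $\eta$-transfer exists for every $\eta>0$. Under (C2), it can be chosen so that $B$, the keys, and all announcements are functions of $(A_1,A_2)$.*

*Proof.* A *switch* with error $\delta$ is a pair of laws $\Pi_0,\Pi_1$ for the two views, together with a bit $K$ held by user 2, such that:

- under $\Pi_1$, user 1 recovers $K$ with error probability at most $\delta$;
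- under $\Pi_0$, $K$ is within $\delta$ of being uniform and independent of the view of user 1;
- the laws of the view of user 2 under $\Pi_0$ and $\Pi_1$ are within $\delta$.

We use one switch for each of the $2048$ key bits. Suppose that, upon acceptance, $B$ is uniform and the switches are independent given $B$, with law $\Pi_1$ for the bits of $K_B$ and law $\Pi_0$ for the others. Then (a)–(c) hold with $\eta=2048\delta$. It suffices to arrange this for arbitrarily small $\delta$.

**Case (C1).** Consider the joint probability matrix of $(X_1,Y_1)$ and $(X_2,Y_2)$ under $P$. It has a nonsingular $2\times2$ submatrix with at least three positive entries. Otherwise every component of its bipartite support graph would be complete and of rank one, and $S$ would be simple. Label the rows and columns of this submatrix so that
$$p_{00},p_{01},p_{10}>0,\qquad p_{00}p_{11}<p_{01}p_{10}.$$

A switch occupies $2m$ channel uses. User 2 requires its string of labels to be $0^m1^m$, meaning $K=0$, or $1^m0^m$, meaning $K=1$. For $\Pi_1$, user 1 requires $1^m0^m$, and then guesses 0, or $0^m1^m$, and then guesses 1. For $\Pi_0$, user 1 requires $0^{2m}$.

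Given these requirements, $K$ is uniform under both laws. Under $\Pi_0$ it is independent of the view of user 1. Under $\Pi_1$ the guess is wrong with probability at most $(p_{00}p_{11}/(p_{01}p_{10}))^m$, which tends to zero. User 1 draws $B$ uniformly, and each user accepts if all its requirements are met. The probability that both accept is the same for every $B$, as needed.

**Case (C2).** We construct a switch in which user 1 chooses $c\in\{0,1\}$ to obtain $\Pi_c$. The inputs are non-adaptive, and Step 5 makes them admissible. Entropies in this case are in nats.

*Step 1: A hidden state.* Apply Proposition 3 and keep a message bit with the least leakage. This gives a length $m_0$, laws $\mu_0,\mu_1$ for $X_1^{m_0}$, and a function $\chi(\Lambda^{m_0})\in\{\pm1\}$ with the following property. If user 2 sends $\xi^*=(x_2^*,\dots,x_2^*)$ and user 1 uses $\mu_s$, then $\chi=(-1)^s$ with probability at least $0.99$. Moreover, the laws of $Y_2^{m_0}$ for $s=0,1$ are within $0.01$.

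Regard $m_0$ uses as one letter, with input $\xi\sim Q$ from user 2 and observation $O=(s,X_1^{m_0},Y_1^{m_0})$ at user 1. Its information density is
$$\iota(\xi,O)=\ln\frac{p(O|\xi)}{\sum_{\xi'}Q(\xi')p(O|\xi')}.$$
When $p(O|\xi^*)>0$, let $v=(p(O|\xi)/p(O|\xi^*))_\xi$. Then $\iota(\xi^*,O)=-\ln\langle Q,v\rangle$, and $v$ determines $\Lambda^{m_0}$ and hence $\chi$. By exchanging the two states if necessary, assume that $\chi=1$ when $v$ is the all-one vector $\mathbf 1$.

Distinct vectors $v$ are not proportional. By unique factorization, no identity
$$\prod_{v\ne\mathbf 1}\langle Q,v\rangle^{n_v}=\langle Q,\mathbf 1\rangle^{\sum n_v}$$
holds for all $Q$ unless all the integers $n_v$ vanish. Hence the numbers $\ln\langle Q,v\rangle$, $v\neq\mathbf 1$, are rationally independent for almost every $Q$. Fix such a $Q$ with full support and $Q(\xi^*)\ge0.99$.

By Kronecker's theorem, there is a nonempty open set of real $\omega$ for which $|e^{\mathrm i\omega\iota(\xi^*,O)}-\chi|<0.01$ for all these $O$. For such $\omega$, the number $\varphi_s=E[e^{\mathrm i\omega\iota(\xi,O)}\,|\,s]$ satisfies $|\varphi_s-(-1)^s|\le0.05$. Thus
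$$|\varphi_0-\varphi_1|/2\ge0.95. \tag{5}$$

*Step 2: Parity.* Take $m\ge2$ letters, with $s^m$ uniform among the strings of parity $c$ and with $\xi^m\sim Q^m$. Let $\nu_c$ be the law of $\sum_i\iota(\xi_i,O_i)$. The signed measure $\nu=\nu_0-\nu_1$ is supported in $[-bm,bm]$ for a constant $b$. It annihilates affine functions, and
$$\int e^{\mathrm i\omega t}\,d\nu(t)=2\big((\varphi_0-\varphi_1)/2\big)^m.$$
Put
$$\psi(t)=(1+e^{-t})\ln(1+e^t)-t,\qquad \Psi(\tau)=\int\psi(t+\tau)\,d\nu(t).$$
We have $\psi(t)=1-t+O(e^t)$ as $t\to-\infty$ and $\psi(t)=O(te^{-t})$ as $t\to\infty$. Therefore the integral of $|\Psi|$ over $|\tau|>(b+1)m$ is $O(e^{-m/2})$.

The function $\psi''$ decays exponentially and has integral 1, so its Fourier transform has only isolated zeros. Fix $\omega\ne0$ that satisfies (5) and is not such a zero. Integrating by parts twice gives
$$\Big|\int\Psi(\tau)e^{-\mathrm i\omega\tau}d\tau\Big|\ge 2\omega^{-2}\,|\widehat{\psi''}(\omega)|\;0.95^m.$$
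Consequently, for large $m$ there is a $\tau$ with
$$|\tau|\le(b+1)m,\qquad |\Psi(\tau)|\ge\gamma:=0.9^m. \tag{6}$$

*Step 3: An entropy gap.* Let $a=e^\tau$ and $T=\max\{1,\lfloor\gamma/a\rfloor\}$. Then $Ta\ge\gamma/2$, $(T-1)a\le\gamma$, and $T=e^{O(m)}$. User 2 draws a codebook $\Gamma$ of $T$ independent words from $Q^m$. It also draws an index $U\in\{0,\dots,T\}$ with probabilities proportional to $(1,a,\dots,a)$. It sends word $U$ if $U\ge1$, and an independent sample of $Q^m$ otherwise. Let $H_c=H(U|\Gamma,O^m)$ under parity $c$.

Let $E'$ denote expectation when $\Gamma$ and $O^m$ have their marginal laws and are independent. Relative to this law, the density of $(U=j,\Gamma,O^m)$ is $w_j/(1+Ta)$, where
$$w_0=1,\qquad w_j=a\exp\sum_i\iota(\Gamma_{j,i},O_i)\quad(j\ge1).$$
With $f(z)=(1+z)\ln(1+z)$, it follows that
$$(1+Ta)H_c=E'\Big[f\Big(\sum_{j\ge1}w_j\Big)-\sum_{j\ge1}w_j\ln w_j\Big].$$
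Since $f(0)=0$ and $0\le f''\le1$,
$$0\le f\Big(\sum_{j\ge1} w_j\Big)-\sum_{j\ge1} f(w_j)\le\sum_{1\le j<l}w_jw_l.$$
Also $E'[w_jw_l]=a^2$ for $1\le j<l$, and $f(w)-w\ln w=w\psi(\ln w)$. Hence
$$(1+Ta)H_c=Ta\int\psi(t+\tau)\,d\nu_c(t)+e_c,\qquad 0\le e_c\le\tfrac12T(T-1)a^2.$$
By (6),
$$\Delta:=|H_0-H_1|\ge\frac{Ta}{1+Ta}\cdot\frac\gamma2\ge\frac{0.81^m}{6}.$$
Rename the two parities so that $H_1<H_0$.

*Step 4: The switch.* Repeat Step 3 independently $n=2^m$ times with the same $c$. The variable $-\ln p(U|\Gamma,O^m)$ has variance $O(m^2)$, since $U$ takes $e^{O(m)}$ values. Also $n\Delta^2/m^2\to\infty$. By Chebyshev's inequality, the sum of the $n$ copies differs from $nH_c$ by at most $n\Delta/4$, with probability tending to one.

User 2 applies a uniformly random hash function to $U^n$, with $\lfloor n(H_0+H_1)/(2\ln2)\rfloor+1$ output bits. It keeps the last bit as $K$ and announces the other bits, the function, and the codebooks. If $c=1$, user 1 recovers $U^n$ with vanishing error by the Slepian–Wolf argument. If $c=0$, the leftover hash lemma shows that the whole hash value is asymptotically uniform given the observations, the codebooks, and the function. Thus $K$ is hidden.

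It remains to hide $c$ from user 2. Given $\xi^m$, the distance between its output laws for the two parities is the product of the $m$ single-letter distances. Under $Q^m$, this product has mean at most $0.02^m$. Over all repetitions the distance is at most $0.04^m$. The error of the switch therefore tends to zero.

*Step 5: Admissibility.* Let $q_j$ be the law of the input string of user $j$ over all $2048$ switches, with $B$ uniform. Let $P_j'$ be the i.i.d. law of the same length prescribed by $P$. Since $P$ has full support, $\pi q_j\le P'_j$ for some $\pi\in(0,1)$. With probability $\pi$, user $j$ acts as above and accepts. Otherwise it sends a string drawn from $(P'_j-\pi q_j)/(1-\pi)$, rejects, and makes dummy announcements. All announcements are postponed to the end. The resulting protocol is admissible and has the required law when both users accept. ∎

### C. Sampling Arbitrary Inputs at a Fixed Rate

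To obtain equality for finite $k$, we must drive the errors to zero without lowering the rate. The next lemma follows the combiner and extractor constructions of [18], [19]. We give the proof because the announcements must avoid channel noise.

**Lemma 4.** *Assume (C1) or (C2). There is a constant $\kappa_1$ such that, for infinitely many $g$, an admissible protocol with at most $\kappa_1g$ uses of $S$ produces outputs $\Omega_1,\Omega_2$ with the following properties as $g\to\infty$.*

- *For $j=1,2$, the law of $(\Omega_1,\Omega_2,Z_j)$ is within $o(1)$ of a law under which $(\Omega_1,\Omega_2)$ consists of $g$ independent random OTs and $\Omega_{3-j}-\Omega_j-Z_j$.*
- *Under (C2), the announcements and $\Omega_2$ are functions of $(A_1,A_2)$, and $H(\Omega_1|A_1,A_2)=o(g)$.*

*Proof.* On a curve from Proposition 4, choose distinct rational points $\infty,\alpha_1,\dots,\alpha_{11g},\beta_1,\dots,\beta_g$. Let $\mathcal L_t$ be the space of functions whose only possible pole is at $\infty$, of order at most $t$. By the Riemann–Roch theorem, evaluation of $\mathcal L_{4g}$ at any $2g$ of the other points is onto. A nonzero element of $\mathcal L_{8g}$ has at most $8g$ zeros. Hence an element of $\mathcal L_{8g}$ can be recovered from its values at the $\alpha_i$ despite $g$ errors.

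Fix an $\eta$-transfer with $\eta=256^{-256}$, and run $O(g)$ independent copies with all channel uses first. With probability $1-o(1)$, at least $11g$ copies are accepted. Keep the first $11g$ of them. Given the acceptance announcements, all copies are independent.

User 1 draws $f\in\mathcal L_{4g}$ uniformly subject to $f(\beta_l)\in\{0,1\}$ for all $l$. User 2 draws independent uniform $a\in\mathcal L_{4g}$ and $b\in\mathcal L_{8g}$. For each $i$, user 1 announces $d_i=f(\alpha_i)+B_i$, and user 2 announces
$$a(\alpha_i)z+b(\alpha_i)+K_{i,\,z+d_i}\qquad\text{for all }z\in\mathbb F.$$
From entry $z=f(\alpha_i)$ and $\hat K_i$, user 1 estimates the value of $u=af+b$ at $\alpha_i$. By (a), it recovers $u$ with probability $1-o(1)$. With $\mathrm{tr}$ denoting the trace to $\mathbb F_2$, the outputs are
$$\Omega_1=\big(f(\beta_l),\mathrm{tr}\,u(\beta_l)\big)_l,\qquad\Omega_2=\big(\mathrm{tr}\,a(\beta_l),\mathrm{tr}\,b(\beta_l)\big)_l.$$
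No announcement uses $\hat K_i$, so the second claim follows from Lemma 3 and Fano's inequality.

For the first claim, suppose that a $t$-valued variable $X$ is within $\eta$ of being uniform and independent of $Z$. Retaining mass $\min_{x'}p(x',z)$ at each $(x,z)$ defines an event of probability at least $1-t\eta$ on which this holds exactly. Apply this to (b) or (c), and call $i$ *bad* if the event fails. Since $t\eta<1/11$, at most $g$ indices are bad with probability $1-o(1)$. Condition on such a bad set, which is independent of $(f,a,b)$.

For user 2, the $d_i$ at good indices are independent uniform symbols. Its view thus depends on $f$ only through the values at bad points. These are independent of $(f(\beta_l))_l$ by surjectivity.

For user 1, all entries other than $z=f(\alpha_i)$ at good indices are independent uniform symbols. Its view thus depends on $(a,b)$ only through $u$ and the values of $a$ at bad points. Since $b$ is uniform, $u$ is independent of $(a,f)$. By surjectivity, $(a(\beta_l))_l$ is uniform and independent of this view and of $u$. This proves the first claim. ∎

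The next lemma concerns secure sampling, as studied in [20]. The target probabilities may be irrational, and the cost must not grow with the accuracy.

**Lemma 5.** *There is an absolute constant $\kappa_2$ with the following property. Let $P_W$ be a law on $q$ input pairs and let $\epsilon>0$. For large $N$, a protocol using private randomness, announcements, and at most $\kappa_2qN$ random OTs gives $X_j^N$ to user $j$. Conditioned on an event of probability $1-o(1)$, we have $(X_1^N,X_2^N)\sim P_W^N$ and*
$$I(X_1^N;Z_2|X_2^N)\le\epsilon N,\qquad I(X_2^N;Z_1|X_1^N)\le\epsilon N. \tag{7}$$

*Proof.* All computations use Proposition 2. A sample of $P_W$ is determined by the first success among $q-1$ independent coins with suitable biases, at a cost of $O(q)$ gates. It remains to produce hidden coins of any bias $p$. By complementing, assume $p\le1/2$.

Let $\hat p$ be the least positive multiple of $1/128$ with $\hat p\ge p$, and put
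$$t=\frac{p(1-\hat p)}{\hat p(1-p)}\le1.$$
A *trial* makes 15 hidden coins of bias $\hat p$ from fair bits. It also consumes four coins of biases $t,t^2,t^4,t^8$. If the 15 coins have weight $w$, the trial is accepted when all consumed coins selected by the binary digits of $w$ equal one. This has probability $t^w$. Only the acceptance bit is opened.

The probability of producing and accepting a given string of weight $w$ is
$$\hat p^{\,w}(1-\hat p)^{15-w}t^w=\Big(\frac{1-\hat p}{1-p}\Big)^{15}p^w(1-p)^{15-w}.$$
Thus an accepted trial yields 15 independent coins of bias exactly $p$. The acceptance probability is at least $(63/64)^{15}>3/4$. Hence $\lceil n/10\rceil$ trials yield $n$ coins with probability tending to one, while consuming only $4\lceil n/10\rceil$ coins.

Produce the consumed coins in the same way, recursively, down to a fixed depth $d$. The coins at depth $d$ are drawn by user 1 and announced. There are $(q-1)(0.4)^dN+O(1)$ of them, which is at most $\epsilon N$ for a suitable $d$. Each trial has a bounded number of gates, and $\sum_i0.4^i<\infty$. So for large $N$ the cost is at most $\kappa_2qN$, with $\kappa_2$ independent of $d$.

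Condition on having enough accepted trials at every depth. By induction upward from depth $d$, the final samples have law $P_W^N$ given all acceptance bits. Their mutual information with all public bits is therefore at most the number of announced coins. Open $X_j^N$ to user $j$ only. Proposition 2 gives (7). ∎

### D. Proof of Theorem 1

Let $\kappa=2\kappa_1\kappa_2$ and $k\ge\kappa q$. Fix an input law $P_W$ for $W$ and $\epsilon>0$. For large $g$ as in Lemma 4, put $N=\lfloor g/(\kappa_2q)\rfloor$, so that $\kappa_1g\le kN$. Consider the following protocol.

1. Use $S$ exactly $kN$ times with i.i.d. inputs of law $P$, and obtain $\Omega_1,\Omega_2$ by Lemma 4.
2. Run Lemma 5 on $\Omega_1,\Omega_2$, using unused independent parts of $A_1,A_2$.
3. Send the resulting strings $X_1^N,X_2^N$ over $W$.

We evaluate (4). The uses of $S$ contribute exactly $kNr_1(P,S)$, since each input of user 1 is independent of the preceding view of user 2. The announcements of stage 1 cost nothing.

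Let $Z$ be the view of user 2 after stage 2. The uses of $W$ contribute
$$I(A_1;Y_2^N|Z)\ge I(X_1^N;Y_2^N|Z)-H(X_1^N|A_1,Z).$$
Under (C1), the last entropy and the announcement costs of stage 2 are zero. Under (C2), $X_1^N$ and those announcements are functions of $(A_1,A_2,\Omega_1)$. By the chain rule, the last entropy and the costs then sum to at most $H(\Omega_1|A_1,A_2)=o(N)$.

Under the ideal law in Lemma 4, the view from stage 1 adds nothing to $\Omega_2$. On the event in Lemma 5, (7) therefore gives
$$I(X_1^N;Y_2^N|Z)\ge I(X_1^N;Y_2^N|X_2^N)-I(X_1^N;Z|X_2^N)\ge N\big(r_1(P_W,W)-\epsilon\big).$$
The actual law is within $o(1)$ of this one. A change of $\delta$ in total variation changes any conditional entropy of $Y_2^N$ by at most $1+\delta N\log|\mathcal Y_2|$. Hence, for $j=1$ and likewise for $j=2$,
$$J_j\ge N\big(r_j(P_W,W)+k\,r_j(P,S)-\epsilon\big)-o(N).$$

Finally, run $b$ independent instances over $b+1$ blocks, each consisting of $N$ uses of $W\otimes S^k$. Instance $i$ uses the copies of $S$ in block $i$ and uses $W$ in block $i+1$. The quantities (4) add over the instances. Apply Lemma 2, and let $b\to\infty$, $g\to\infty$, and $\epsilon\to0$. This shows that $r(P_W,W)+k\,r(P,S)\in\mathcal C(W\otimes S^k)$. Since $\kappa$ does not depend on $P_W$, time sharing gives (2). ∎

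## IV. Necessity of the Conditions

Both converses use one test channel $W_0$. User $j$ sends two bits $(F_j,E_j)$. The common output $G$ shows $(F_1,F_2)$, and it also shows $(E_1,E_2)$ when $F_1\ne F_2$. With $e=\Pr\{F_1\neq F_2\}$,
$$r_1(P,W_0)\le H(F_1|F_2)+e\le h(e)+e\le\log3. \tag{8}$$
Both rates equal $\log 3$ when $F_1,E_1,E_2$ are independent fair bits and $F_1\oplus F_2$ is an independent coin of bias $2/3$. So $\mathcal C_O(W_0)=[0,\log3]^2$.

For a law of $(F_1,F_2)$, define
$$\Phi=\big[\log3-H(F_1|F_2)-e\big]+\big[\log3-H(F_2|F_1)-e\big]+I(F_1;F_2).$$
If $\Phi=0$, then $F_1,F_2$ are independent, and $F_1\oplus F_2$ has bias $2/3$ and is independent of each of them. This forces both bits to be constant, contradicting $e=2/3$. By compactness,
$$\min\Phi>0. \tag{9}$$
In particular, $C_I^\lambda(W_0)<C_O^\lambda(W_0)$ for every $\lambda\in(0,\infty)^2$.

**Theorem 2.** *A $\lambda$-tight TWC with shared noise is a universal catalyst for $\lambda$ if and only if it is not simple.*

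*Proof.* Sufficiency follows from Theorem 1. For necessity we argue as in [6]. If $S$ is simple, so is $V=W_0\otimes S^k$. For any code on $V$, put $T_i=t_1(X_{1,i},Y_{1,i})=t_2(X_{2,i},Y_{2,i})$. The joint law of the two views factorizes given $T^{i-1}$, so the inputs at time $i$ are independent given $T^{i-1}$. Both users know $T^{i-1}$. Fano's inequality therefore gives
$$nR_1\le\sum_iI(X_{1,i};Y_{2,i}|X_{2,i},T^{i-1})+o(n),$$
and symmetrically for $R_2$. Hence $\mathcal C(V)=\mathcal C_I(V)$, and (1) and (9) give $C^\lambda(V)<C^\lambda_O(V)$ for every $k$. ∎

**Theorem 3.** *Let $S$ be $\lambda$-tight with all transition probabilities positive. Assume that every marginal matrix has distinct rows and linearly independent columns.*

- *(i) $S$ is a universal catalyst for $\lambda$ if and only if it violates the permutation condition.*
- *(ii) If $S$ satisfies the permutation condition and its outputs are independent given its inputs, then $\mathcal C(W\otimes S^k)=\mathcal C(W)+k\,\mathcal C(S)$ for all $W$ and $k$.*

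*Proof.* **Sufficiency in (i).** Suppose that the matrices for $x_1$ and $x_1'$ are not column permutations of each other. A stochastic matrix with linearly independent columns is determined, up to column order, by its normalized columns. So some value of $\Lambda$ is possible under $x_1$ but not under $x_1'$.

Fix any $x_2^*$, and let $U=X_1$ equal $x_1$ with probability $\delta$ and $x_1'$ otherwise. As $\delta\to0$, $I(U;\Lambda)$ is at least a positive multiple of $\delta\log(1/\delta)$. Positivity gives $I(U;Y_2)=O(\delta)$. Thus (C2) holds and Theorem 1 applies.

**Necessity in (i).** Under the permutation condition, each user can relabel its output according to its own input. The marginals of $S^k$ then become one-way channels $S_2(y_2|x_1)$ and $S_1(y_1|x_2)$ with distinct rows. Call their capacities $c_1$ and $c_2$, respectively.

Suppose that $C^\lambda(W_0\otimes S^k)=C_O^\lambda(W_0\otimes S^k)$. Then there are codes with vanishing error and rates tending to $(\log3+c_1,\log3+c_2)$. Let $X_{j,i},Y_{j,i}$ refer to $S^k$, and write $M=(M_1,M_2)$ and $\Xi=(G^n,X_1^n,X_2^n)$.

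*Step 1: $H(\Xi|M)=o(n)$.* Put
$$\delta_i=H(G_i,Y_{2,i}|M,G^{i-1},Y_2^{i-1})-H(Y_{2,i}|X_{1,i})\ \ge\ I(X_{1,i};Y_{2,i}|M,G^i,Y_2^{i-1}).$$
Fano's inequality and (8) give $nR_1\le n(\log3+c_1)-\sum_i\delta_i+o(n)$. So $\sum_i\delta_i=o(n)$.

Since $S_2$ has distinct rows, its mutual information vanishes only for constant inputs. By compactness, for every $\epsilon>0$ there is a $\beta$ such that $H(X_1)\le\epsilon+\beta I(X_1;Y_2)$ for all input laws. Therefore $H(X_1^n|M,G^n,Y_2^n)=o(n)$, and
$$H(\Xi,Y_2^n|M)=\sum_iH(Y_{2,i}|X_{1,i})+o(n). \tag{10}$$

Let $D$ be the average divergence of the law of $(Y_1^n,Y_2^n)$ given $(M,\Xi)$ from $\prod_iS^k(\cdot,\cdot|X_{1,i},X_{2,i})$. Let $D_j$ be the corresponding divergence for $Y_j^n$ alone. The ratio of the two joint laws is $1/p(\Xi|M)$, so $D=H(\Xi|M)$. By (10) and its mirror image, $D_j=H(\Xi|M)-o(n)$.

We now use an entropic form of hypercontractivity [21]. For a positive law $\mu$ on pairs, there is a $\zeta>0$ such that, for all $\nu$, the marginals satisfy
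$$D(\nu_1\|\mu_1)+D(\nu_2\|\mu_2)\le(2-\zeta)D(\nu\|\mu).$$
Indeed, a ratio of 2 would make $d\nu/d\mu$ a function of each coordinate alone, hence constant. As $\nu\to\mu$, the limit superior of the ratio is at most one plus the maximal correlation of $\mu$, which is less than 2. Compactness gives $\zeta$. The chain rule and convexity extend the inequality to products of such laws. Thus $D_1+D_2\le(2-\zeta)D$, which forces $H(\Xi|M)=o(n)$.

*Step 2: A change of measure.* Keep the law of $(M,\Xi)$, but draw $Y_1^n$ and $Y_2^n$ independently from their conditional laws. This preserves the law of $(M,\Xi,Y_j^n)$ for each $j$, so both decoders remain reliable. Each output sequence remains consistent with its user's encoder, and hence $G_i$ is still the output of $W_0$.

The divergence of the new law from the law of the same code on $W_0\otimes(S_1S_2)$ is $D_1+D_2-H(\Xi|M)=o(n)$. From now on we use the new law. Let $T_i=(G_i,Y_{1,i},Y_{2,i})$. Let $d_i$ be the average divergence of the law of $(Y_{1,i},Y_{2,i})$ given $(M,T^{i-1})$ from $S_1S_2$. The chain rule gives $\sum_id_i=o(n)$.

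*Step 3: Dependence balance.* The inputs of user $j$ are functions of $(M_j,T^{i-1})$. Revealing first the bits $F_{j,i}$ and then the displayed bits $E_{j,i}$ gives
$$I(M_1;M_2|T^{i-1},G_i)\le I(M_1;M_2|T^{i-1})-I(F_{1,i};F_{2,i}|T^{i-1}).$$
Given $(T^{i-1},G_i)$, compare with the law in which the messages are independent, with the same marginals, and the outputs follow $S_1S_2$. Under that law the messages stay independent given the outputs. Hence
$$I(M_1;M_2|T^i)\le I(M_1;M_2|T^{i-1},G_i)+d_i.$$
Summing over $i$ yields $\sum_iI(F_{1,i};F_{2,i}|T^{i-1})=o(n)$.

Next compare the outputs with $S_1(y_1|x_2)Q^*(y_2)$, where $Q^*$ is the capacity-achieving output law of $S_2$. Since the law of $(X_{1,i},Y_{2,i})$ is unchanged,
$$I(M_1;Y_{1,i},Y_{2,i}|M_2,T^{i-1},G_i)\le c_1+d_i.$$
Fano's inequality applied to $I(M_1;T^n|M_2)$ now gives
$$\sum_i\big[H(F_{1,i}|F_{2,i},T^{i-1})+\Pr\{F_{1,i}\ne F_{2,i}\}\big]\ge n\log3-o(n),$$
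and symmetrically. So the average of $\Phi$ over the laws of $(F_{1,i},F_{2,i})$ given $T^{i-1}$ tends to zero. This contradicts (9).

**Part (ii).** This is a network equivalence argument in the sense of [23]. Here $S^k$ is a pair of independent one-way channels with capacities $c_1,c_2$. Let $R\in\mathcal C(W\otimes S^k)$ and $R_j'=(R_j-c_j)^+$. We must show that $R'\in\mathcal C(W)$. By (1), $R'\in\mathcal C_O(W)$, so we may assume that both coordinates are positive.

Run $\ell$ copies of a good code with rates near $R$, with outer random codebooks as in Lemma 2. By the reverse Shannon theorem [22], $\ell$ uses of a one-way channel of capacity $c$ can be simulated on every input, with vanishing error, by common randomness and $\ell(c+\epsilon)$ noiseless bits. Do this at each time step and apply Lemma 1. This gives $R'\in\mathcal C(W)$. The reverse inclusion follows from separate coding. ∎

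## V. Discussion and Examples

### A. Comparison with Other Results

The conditions in [1]–[4] make the outer bound tight by showing that dependent inputs are unnecessary. Theorem 1 makes it tight by producing those inputs. By (1), the channel in (3) has $\mathcal C_I\ne\mathcal C=\mathcal C_O$ whenever the two bounds differ for $W$.

Dueck's construction [7] is the closest precedent. There, the noise pair itself is the input to the multiplying channel, so the noise law fixes the input law. In Theorem 1, one channel $S$ supplies every input law for every $W$. Theorem 2 has the same dividing line as the completeness theorems of secure computation [16], [17]. Theorem 3 does not: a channel can be non-simple because of its correlated private noises and still fail to be a catalyst.

**Remark 1.** Uselessness of adaptation is not preserved by products. The channel $W_0$ is simple, so $\mathcal C(W_0)=\mathcal C_I(W_0)$. For $S$ as in (3), adaptation is also useless on $S^k$. For large $k$, it is necessary on $W_0\otimes S^k$.

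**Remark 2.** Shannon's outer bound cannot be improved by a subadditive bound that is exact on one such $S$. Let $\mathcal B$ be a compact convex outer bound with $\mathcal B(V\otimes V')\subseteq\mathcal B(V)+\mathcal B(V')$ and $\mathcal B(S)=\mathcal C(S)$. Then (3) gives $\mathcal C_O(W)+k\,\mathcal C(S)\subseteq\mathcal B(W)+k\,\mathcal C(S)$. Comparing support functions shows that $\mathcal C_O(W)\subseteq\mathcal B(W)$ for all $W$.

### B. Examples

Each of the following binary channels satisfies a condition of Proposition 1.

**Example 1** (Additive noise). Let $Y_j=X_1\oplus X_2\oplus N_j$, where each $N_j$ has bias $p\in(0,1/2)$, as in [5]. For every joint law of the noises, $\mathcal C=\mathcal C_O=[0,c]^2$ with $c=1-h(p)$, attained by uniform inputs.

- If $N_1=N_2$, then (C1) and hence (3) hold.
- If $(N_1,N_2)$ has full support, $S$ is not a universal catalyst, however strong the correlation.
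- If $N_1$ and $N_2$ are independent, $S$ never helps another channel.

Let $W$ be the binary multiplying channel and let $k$ be large. The equal-rate capacity of $W\otimes S^k$ is exactly $kc+\log\frac{1+\sqrt5}2\approx kc+0.6942$ in the first case. By [11], it is at most $kc+0.6391$ in the last case. These two product channels have identical marginal matrices.

**Example 2** (Zero capacity). Let $Y_1$ be a fair bit and $Y_2=Y_1\oplus X_1X_2$. This is the Popescu–Rohrlich box [24], whose connection with OT is known [25]. It has shared noise and $\mathcal C_O(S)=\{(0,0)\}$. It is not simple, since $S(0,0|x_1,x_2)$ is positive for exactly three input pairs. Hence
$$\mathcal C(W\otimes S^k)=\mathcal C_O(W)\qquad\text{for all }k\ge\kappa q.$$
Capacity gains from non-signaling resources are known for interference and multiple-access channels [26], [27]. Here a bounded number of elementary boxes per channel use attains the outer bound.

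**Example 3** (Independent noises). Let the channel from user 2 to user 1 be binary symmetric with crossover probability $0.1$. Let the channel from user 1 to user 2 be binary symmetric with crossover probability $p_{X_2}$, where $p_0,p_1\in(0,1/2)$. The outputs are independent given the inputs. By Proposition 1, the outer bound on the sum rate is the maximum over $\alpha=\Pr\{X_2=1\}$ of
$$1-(1-\alpha)h(p_0)-\alpha h(p_1)+h(0.1+0.8\alpha)-h(0.1).$$
Since $0.8\log9>1$, the maximizer lies in $(0,1)$, so $S$ is $(1,1)$-tight. By Theorem 3, $S$ is a universal catalyst for the sum rate whenever $p_0\ne p_1$. When $p_0=p_1$, it helps no channel at all.

## VI. Conclusions

Every discrete memoryless TWC attains Shannon's outer bound when used in parallel with finitely many copies of one fixed channel on which adaptation is useless. Among $\lambda$-tight channels, the universal catalysts were characterized in the two classes of Theorems 2 and 3. A characterization for all TWCs remains open. The constant $\kappa$ given by the proof is very large, and the least number of copies needed for a given pair of channels is also unknown.

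## References

[1] C. E. Shannon, "Two-way communication channels," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, 1961.

[2] J.-J. Weng, L. Song, F. Alajaji, and T. Linder, "Sufficient conditions for the tightness of Shannon's capacity bounds for two-way channels," arXiv:1801.03163, 2018.

[3] J.-J. Weng, L. Song, F. Alajaji, and T. Linder, "Capacity of two-way channels with symmetry properties," *IEEE Trans. Inf. Theory*, 2019.

[4] A. Chaaban, L. R. Varshney, and M.-S. Alouini, "The capacity of injective semi-deterministic two-way channels," in *Proc. ISIT*, 2017.

[5] L. Song, F. Alajaji, and T. Linder, "Adaptation is useless for two discrete additive-noise two-way channels," in *Proc. ISIT*, 2016.

[6] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[7] G. Dueck, "The capacity region of the two-way channel can exceed the inner bound," *Inf. Control*, 1979.

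[8] J. P. M. Schalkwijk, "On an extension of an achievable rate region for the binary multiplying channel," *IEEE Trans. Inf. Theory*, 1983.

[9] T. S. Han, "A general coding scheme for the two-way channel," *IEEE Trans. Inf. Theory*, 1984.

[10] Z. Zhang, T. Berger, and J. P. M. Schalkwijk, "New outer bounds to capacity regions of two-way channels," *IEEE Trans. Inf. Theory*, 1986.

[11] A. Gonzalez-Garrido, "New bounds on the equal-rate capacity of the binary multiplying channel," arXiv:2612.48512.

[12] O. Goldreich, S. Micali, and A. Wigderson, "How to play any mental game," in *Proc. STOC*, 1987. See also O. Goldreich, *Foundations of Cryptography*, vol. 2, Sec. 7.3, 2004.

[13] D. Beaver, "Precomputing oblivious transfer," in *Proc. CRYPTO*, 1995.

[14] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[15] A. Garcia and H. Stichtenoth, "A tower of Artin–Schreier extensions of function fields attaining the Drinfeld–Vladut bound," *Invent. Math.*, 1995.

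[16] J. Kilian, "More general completeness theorems for secure two-party computation," in *Proc. STOC*, 2000.

[17] H. K. Maji, M. Prabhakaran, and M. Rosulek, "A unified characterization of completeness and triviality for secure function evaluation," in *Proc. INDOCRYPT*, 2012.

[18] D. Harnik, Y. Ishai, E. Kushilevitz, and J. B. Nielsen, "OT-combiners via secure computation," in *Proc. TCC*, 2008.

[19] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Extracting correlations," in *Proc. FOCS*, 2009.

[20] V. M. Prabhakaran and M. M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," *IEEE Trans. Inf. Theory*, 2014.

[21] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, 1976.

[22] C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, "Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem," *IEEE Trans. Inf. Theory*, 2002.

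[23] R. Koetter, M. Effros, and M. Médard, "A theory of network equivalence—Part I: Point-to-point channels," *IEEE Trans. Inf. Theory*, 2011.

[24] S. Popescu and D. Rohrlich, "Quantum nonlocality as an axiom," *Found. Phys.*, 1994.

[25] S. Wolf and J. Wullschleger, "Oblivious transfer and quantum non-locality," in *Proc. ISIT*, 2005.

[26] Y. Quek and P. W. Shor, "Quantum and super-quantum enhancements to two-sender, two-receiver channels," arXiv:1701.03813, 2017.

[27] Y. Yao and S. A. Jafar, "The capacity region of the multiple access channel with non-signaling assistance," arXiv:2608.13860, 2026.
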